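# Teacher Steers the Bayes Point to Stretched-Exponential Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who selects a subset of $n$ iid items can improve the one-dimensional midpoint classifier from risk $1/n$ to $1/n^2$. We ask what she can do for the centroid of the version space, the Bayes point, in dimension $d\ge2$. The untaught risk is still of order $1/n$, but the optimally taught risk is $\exp(-\Theta(n^{(d-1)/(d+1)}))$. Up to the constant in the exponent, no learner that depends only on the version space can be taught better. The optimal teaching set has $\Theta(n^{(d-1)/(d+1)})$ items, and we determine the rate for smaller teaching budgets down to $d+1$ items.

## 1 Introduction

Suppose a learner remembers only which hypotheses are consistent with its training set. A teacher knows the target $\theta^*$ and may delete items from an iid sample before the learner sees it. How close to $\theta^*$ can she bring such a learner?

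The question covers every Bayesian learner on noiseless labels, since the likelihood is then the indicator of the set of consistent hypotheses, the *version space*. These learners are awkward to teach because most items of a large training set have no effect on them.

Ma, Nowak, Rigollet, Zhang and Zhu [13] introduced this kind of teaching and named it super teaching. Their opening example is a threshold on a line. The version space is an interval, and the learner returns its midpoint. By keeping the most symmetric pair of items, the teacher lowers the risk from $1/n$ to $1/n^2$. A third item never helps, because an interval has only two ends.

For linear classifiers with $d\ge2$ degrees of freedom, the version space is a polytope. The midpoint becomes its centroid, known as the **Bayes point** [9, 14]. A polytope can have many facets, and each of them moves the centroid. Put
$$\alpha=\frac{d-1}{d+1}.$$
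We show that the best subset of at most $k$ items gives the Bayes point the risk
$$\left(\Theta(1)\,\frac{k^{1/\alpha}}{n}\right)^{k/d},\qquad d+1\le k\le c\,n^\alpha ,$$
and that the best subset of any size gives $\exp(-\Theta(n^\alpha))$. For $d=2$ this is $\exp(-\Theta(n^{1/3}))$.

The intuition is a count. About $N=(n/k^{1/\alpha})^k$ subsets of size $k$ have the property that every item contributes a facet. One expects $N$ hypotheses spread over a $d$-dimensional space to come within $N^{-1/d}$ of the target. The main work is to prove that the centroids really do come this close, although adjacent facets interact nonlinearly.

## 2 Formal Definition of the Teaching Problem

Fix $d\ge2$, and let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. An item is a pair $(x,y)$ with $x\sim\sigma$ and $y=\operatorname{sign}(\theta^*\cdot x)$, where $\theta^*\in\mathbb S^d$. Standard Gaussian inputs reduce to this case by normalization. We identify the item with $z=yx$, which is uniform on the hemisphere centered at $\theta^*$. The sample $S$ consists of $n$ iid items. The risk is the expected 0-1 loss,
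$$R(\theta)=\arccos(\theta\cdot\theta^*)/\pi .$$

A learner is a measurable map $T\mapsto\hat\theta_T\in\mathbb S^d$ on nonempty training sets. The version space of $T$ is
$$V(T)=\{\theta\in\mathbb S^d:\theta\cdot z\ge0\text{ for all }z\in T\}.$$

**Definition 1.** A *version-space learner* is a learner for which $\hat\theta_T$ is determined by $V(T)$. The *Bayes point* is the version-space learner that returns the unit vector in the direction of $\int_{V(T)}\theta\,d\sigma(\theta)$.

The optimal teacher with budget $k$ is
$$B_k(S)\in\operatorname*{argmin}_{T\subset S,\ 1\le|T|\le k}R(\hat\theta_T),$$
with ties broken toward smaller sets. Thus $B_n$ is the unrestricted optimal teacher. Following [13], a teacher $B$ has *super teaching ratio* $c_n$ if, for every $\delta>0$ and all large $n$, we have $R(\hat\theta_{B(S)})\le c_nR(\hat\theta_S)$ with probability greater than $1-\delta$.

The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $\mathbb B(b,s)$ for the closed ball in $\mathbb R^d$ with center $b$ and radius $s$, and $[k]=\{1,\dots,k\}$.

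## 3 Analysis on the Limit for Version-Space Learners

A constant learner is perfect for one target, so in this section we draw $\theta^*$ from $\sigma$. For a learner that commutes with rotations, such as the Bayes point, the distribution of the risk does not depend on $\theta^*$. The bounds then hold for every target.

**Theorem 1.** For every version-space learner, every $\epsilon>0$ and every $1\le k\le n^\alpha$,
$$\mathbf P\big[R(\hat\theta_{B_k(S)})\le\epsilon\big]\le\Big(\frac{Cn}{k^{1/\alpha}}\Big)^k\epsilon^d,\qquad 
\mathbf P\big[R(\hat\theta_{B_n(S)})\le\epsilon\big]\le e^{Cn^\alpha}\epsilon^d .$$

We first bound the chance that one given subset teaches well.

**Lemma 2.** Let $T$ consist of $j$ iid items. For every learner and every measurable $E\subset(\mathbb S^d)^j$,
$$\mathbf P[T\in E,\ R(\hat\theta_T)\le\epsilon]\le C\,2^j\sigma^j(E)\,\epsilon^d .$$

*Proof.* The pair $(\theta^*,T)$ has density at most $2^j$ with respect to $\sigma^{j+1}$. For fixed $T$, the targets within angle $\pi\epsilon$ of $\hat\theta_T$ have measure at most $C\epsilon^d$. ∎

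Call $T$ *irredundant* if deleting any item enlarges $V(T)$. Let $E_j$ be the set of irredundant $j$-tuples.

**Lemma 3.** $\sigma^j(E_j)\le(Cj^{-2/(d-1)})^j$.

*Proof.* We use a theorem of Bárány [4]: $l$ iid uniform points in a convex body in $\mathbb R^d$ are in convex position with probability at most $(Cl^{-2/(d-1)})^l$.

Project the $j$ points radially onto the boundary of $[-1,1]^{d+1}$, and condition on the face that receives each point. The projected points are independent, with densities at most $C$ on their faces. In an irredundant tuple no item is a nonnegative combination of the others. Hence the points on each face are in convex position.

If the faces receive $l_1,\dots,l_{2d+2}$ points, the conditional probability of this is at most $C^j\prod_s l_s^{-2l_s/(d-1)}$. Convexity of $l\log l$ gives $\prod_sl_s^{l_s}\ge(j/(2d+2))^j$. ∎

**Proof of Theorem 1.** Every nonempty subset has an irredundant subset with the same version space. By the two lemmas and $\binom nj\le(en/j)^j$,
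$$\mathbf E\,\#\{T\subset S:\ |T|=j,\ T\text{ irredundant},\ R(\hat\theta_T)\le\epsilon\}\le\Big(\frac{Cn}{j^{1/\alpha}}\Big)^j\epsilon^d. \tag{1}$$
For the first claim, sum over $j\le k$ and use $(k/j)^j\le e^k$ and $n/k^{1/\alpha}\ge1$. For the second, note that
$$\sum_{j\ge1}\Big(\frac{Cn}{j^{1/\alpha}}\Big)^j\le\Big(\sum_{j\ge1}\frac{(Cn)^{\alpha j}}{j!}\Big)^{1/\alpha}\le e^{(Cn)^\alpha/\alpha}.\qquad∎$$

## 4 Analysis on Super Teaching for the Bayes Point

In this section the learner is the Bayes point. Our main result is that it reaches the limit of Section 3.

**Theorem 4.** For every $\delta\in(0,1)$ there is $N(d,\delta)$ such that for all $n\ge N$, with probability greater than $1-\delta$,
$$e^{-Cn^\alpha}\le R(\hat\theta_{B_n(S)})\le e^{-cn^\alpha}R(\hat\theta_S)
\qquad\text{and}\qquad cn^\alpha\le|B_n(S)|\le Cn^\alpha .$$

The proof compares the risk on the whole sample with the risk under $B_k$. Both are easier to compute in flat coordinates. Take $\theta^*=(1,0,\dots,0)$ and write
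$$z=\frac{(1,-a)}{\sqrt{1+|a|^2}},\qquad \theta=\frac{(1,w)}{\sqrt{1+|w|^2}},\qquad a,w\in\mathbb R^d .$$
An item is now a point $a$ with density proportional to $(1+|a|^2)^{-(d+1)/2}$, and it imposes the constraint $a\cdot w\le1$. For a tuple $\mathbf a$ of items define
$$K(\mathbf a)=\{w:a_i\cdot w\le1\ \forall i\},\qquad M(\mathbf a)=\int_{K(\mathbf a)}wf(w)\,dw,\qquad f(w)=(1+|w|^2)^{-\frac{d+2}2}.$$
If $K(\mathbf a)$ is bounded, it represents the entire version space, and $\tan(\pi R)=|M(\mathbf a)|/\int_{K(\mathbf a)}f$. Therefore
$$R(\hat\theta_{\mathbf a})\le C|M(\mathbf a)|\quad\text{if $K(\mathbf a)$ is bounded and contains }\mathbb B(0,c). \tag{2}$$

The whole sample gives risk of order $1/n$, as in one dimension.

**Proposition 5.** For $0<\epsilon\le1$, we have $\mathbf P[R(\hat\theta_S)\le\epsilon]\le C(n\epsilon)^d$ and $\mathbf P[R(\hat\theta_S)>\epsilon]\le Ce^{-cn\epsilon}$.

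*Proof.* Apply Lemma 2 with $E$ the set of $n$-tuples that lie in an open hemisphere. Then $2^n\sigma^n(E)$ is the expected number of separable labelings of $n$ points, which is at most $Cn^d$ [6].

For the second bound, cover the unit sphere of $\mathbb R^d$ by $C$ caps of diameter $1$. An item has direction in a given cap and length at least $2/\epsilon$ with probability at least $c\epsilon$. If every cap receives such an item, then $K\subset\mathbb B(0,\epsilon)$ and the risk is at most $\epsilon$. ∎

Next we determine the risk under a budget.

**Theorem 6.** There is $c_0=c_0(d)>0$ with the following property. For every $\delta\in(0,1)$ there is $N(d,\delta)$ such that for all $n\ge N$ and $d+1\le k\le c_0n^\alpha$,
$$\mathbf P\left[\delta^{1/d}\Big(\frac{ck^{1/\alpha}}n\Big)^{k/d}\le R(\hat\theta_{B_k(S)})\le\delta^{-1/d}\Big(\frac{Ck^{1/\alpha}}n\Big)^{k/d}\right]>1-\delta .$$

For fixed $k$ the risk therefore has exact order $n^{-k/d}$. Whenever $d+1\le k=o(n^\alpha)$, its logarithm is $-(1+o(1))\frac kd\log(n/k^{1/\alpha})$ in probability.

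Our teacher starts from a reference polytope with $k$ facets and replaces each facet by a nearby item. The next lemma collects the geometry she needs. Lemmas 7, 9 and 10 are proved in the Supplemental Material.

**Lemma 7.** For every $k\ge d+1$ there are disjoint cells $Q_1,\dots,Q_k\subset\mathbb R^d$, reference points $u_i\in Q_i$, a scale $\tau\in(0,1]$, and a partition of $[k]$ into blocks $I_1,\dots,I_m$ with the following properties. Call $\mathbf a\in\prod_iQ_i$ a *configuration*, put $G=M/\tau$, and let $\nu_i$ be the law of an item conditioned on $Q_i$.

- (a) Each cell has probability at least $p=ck^{-1/\alpha}$. For every configuration, $K(\mathbf a)$ is bounded and contains $\mathbb B(0,c)$.
- (b) Fix all coordinates but $a_i$, and draw $a_i\sim\nu_i$. Then $G$ has density at most $Ck^3$.
- (c) Fix the coordinates outside a block. Let $g$ be the value of $G$ when the block is at its reference points. If the block's coordinates are drawn independently from the $\nu_i$, then $G$ has density at least $c$ on $\mathbb B(g,3)$.
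- (d) $|G(u_1,\dots,u_k)|\le m$.

Given the number of sample items in each cell, those items are independent with laws $\nu_i$. When every cell offers many options, a weighted second moment finds a good configuration.

**Lemma 8.** Draw $L\ge k^5$ independent items from each $\nu_i$, and let $0<\epsilon\le1$. The probability that none of the resulting $L^k$ configurations has $|G|\le\epsilon$ is at most $CL^{-1/5}+(C/L)^k\epsilon^{-d}$.

*Proof.* Let $\mathbf a\sim\bigotimes_i\nu_i$. Let $W_j$ be the value of $G$ when the first $j$ blocks are taken from $\mathbf a$ and the rest are at their reference points. Define
$$D_j=\mathbb B\big((1-j/m)W_0,\,1\big)\quad(0\le j<m),\qquad D_m=\mathbb B(0,\epsilon).$$
If $W_{j-1}\in D_{j-1}$, then $D_j\subset\mathbb B(W_{j-1},3)$ by (d). By (c), the density $\varphi_j$ of $W_j$ given the earlier blocks is then at least $c$ on $D_j$. Put
$$h_j=\frac{\mathbf 1[W_{j-1}\in D_{j-1},\ W_j\in D_j]}{\operatorname{vol}(D_j)\,\varphi_j(W_j)},\qquad h=\prod_{j=1}^mh_j .$$
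Given the earlier blocks, $h_j$ has mean $\mathbf 1[W_{j-1}\in D_{j-1}]$. Hence $\mathbf Eh=1$. Moreover $h_j\le C$ for $j<m$, and $h_m\le C\epsilon^{-d}\mathbf 1[|G|\le\epsilon]$.

Let $Z$ be the average of $h$ over the $L^k$ configurations. Since $\mathbf EZ=1$, the failure probability is at most $\mathbf P[Z=0]\le\operatorname{Var}Z$. Consider two configurations $\mathbf a,\mathbf a'$ that share exactly the coordinates in $J$. If $J=\emptyset$, they are independent. If $J=[k]$, then $\mathbf E[h(\mathbf a)h(\mathbf a')]\le C^k\epsilon^{-d}$.

For any other $J$, let $I_j$ be the last block not contained in $J$, and choose $i\in I_j\setminus J$. We bound $\mathbf E[h(\mathbf a)h(\mathbf a')]$ in three steps.

1. Replace $h_l(\mathbf a')$ by its upper bound whenever $l\ge j$ or $I_l$ meets $J$. This affects at most $|J|+1$ factors.
2. The only remaining factor that depends on $a_i'$ is $\epsilon^{-d}\mathbf 1[|G(\mathbf a')|\le\epsilon]$. By (b), it integrates to at most $Ck^3$.
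3. Integrate the remaining factors block by block, starting from the last. Each block has conditional mean at most $1$. Where both $h_l(\mathbf a)$ and $h_l(\mathbf a')$ remain, they are conditionally independent.

Thus $\mathbf E[h(\mathbf a)h(\mathbf a')]\le k^3C^{|J|}$. At most a fraction $L^{-|J|}$ of all pairs share exactly $J$, so
$$\operatorname{Var}Z\le k^3\big((1+C/L)^k-1\big)+(C/L)^k\epsilon^{-d}.$$
The first term is at most $Ck^4/L\le CL^{-1/5}$. ∎

Lemma 8 does not reach $k\asymp n^\alpha$. There a typical cell holds boundedly many items, and some cells are empty. We handle this range by using the fact that distant facets do not interact.

**Lemma 9.** For all sufficiently large even $k$, the cells of Lemma 7 can be chosen with a symmetric *neighbor* relation on $[k]$, of degree at most $C$, such that the following also hold.

- (e) If $\mathbf a\sim\bigotimes_i\nu_i$, then $\mathbf E|G(\mathbf a)|^2\le Ck$.
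- (f) The change in $G$ caused by moving $a_i$ within $Q_i$ depends only on that move and on the coordinates of the neighbors of $i$. It is unaffected by deleting other coordinates.
- (g) There are at least $ck$ disjoint $d$-element subsets of $[k]$, called *cores*, and subcells $Q_i'$ with $\nu_i(Q_i')\ge c$. If the coordinates of a core lie in their subcells and are replaced by independent draws from the $\nu_i$, the change in $G$ has density at least $c$ on $\mathbb B(0,2)$.
- (h) Let $C\le L\le np/2$ and $\Delta=k/L+k^{2/3}$. Call $i$ a *hole* if $Q_i$ contains fewer than $L$ items of $S$. With probability $1-O(k^{-1/3})$, there are at most $\Delta$ holes, and deleting the holes from any configuration leaves $K$ bounded and changes $G$ by at most $C\Delta$.

By (f), well-separated cores act additively on $G$. The teacher uses them for a final correction, through a variant of Lueker's subset-sum argument [12].

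**Lemma 10.** For every $\beta>0$ there is $\eta=\eta(d,\beta)>0$ with the following property. Let $v_1,\dots,v_q\in\mathbb R^d$ be independent, each with density at least $\beta$ on $\mathbb B(0,2)$. Let $U\subset\mathbb B(0,\eta q)$ have volume at least $e^{-\eta q}$. Then $0\in U+\sum_{l\in J}v_l$ for some $J\subset[q]$, with probability tending to one as $q\to\infty$, uniformly in $U$ and in the densities.

**Lemma 11.** There is $L_0=L_0(d)$ with the following property. Let $k$ be even and let $L$ be an integer with $L_0\le L\le\min\{np/2,k^6\}$. With probability tending to one as $k\to\infty$, uniformly in $n$ and $L$,
$$R(\hat\theta_{B_k(S)})\le(C/L)^{k/d}.$$

*Proof.* Condition on cell counts for which the conclusion of (h) holds. Let $q=\lfloor k/\log L\rfloor$. Then
$$\Delta/q\le 2(\log L)/L+12k^{-1/3}\log k,$$
which is smaller than any prescribed constant once $L_0$ and $k$ are large.

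*Assigning roles.* Reserve $q$ cores so that no member is a hole, a neighbor of a hole, or a neighbor of a member of another reserved core. A greedy choice succeeds when $L_0$ is large, because degrees are bounded.

Call an index *free* if it is not a hole, not reserved, and not a neighbor of either kind of index. Each free index may use any of the first $L$ items in its cell. Every other index that is not a hole uses its first item, and holes are omitted. This gives $N_*$ *candidate* teaching sets, where
$$N_*\ge L^{k-C(\Delta+q)}\ge(L/C)^k.$$
Put $\epsilon=N_*^{-1/d}$.

*Most candidates have moderate $G$.* For the analysis only, fill each hole with an independent draw from its $\nu_i$. Each completed candidate then has law $\bigotimes_i\nu_i$. By (e) and Markov's inequality, with probability $1-O(k^{-1/3})$ at least half of the completed candidates have $|G|\le k^{2/3}$. By (h), the corresponding actual candidates have $|G|\le C\Delta$. Call these candidates *good*.

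*Their values are spread out.* Partition $\mathbb R^d$ into cubes of diameter $\epsilon$. Two distinct candidates differ at a free index. By (b) and (f), their values of $G$ share a cube with probability at most $Ck^3\epsilon^d$. The number of ordered pairs sharing a cube, including identical pairs, thus has mean at most $Ck^3N_*$. With probability $1-O(1/k)$ it is at most $k^4N_*$.

By the Cauchy–Schwarz inequality, the good candidates then occupy at least $N_*/(4k^4)$ cubes. The union $U$ of these cubes lies in $\mathbb B(0,C\Delta)$ and has volume at least $ck^{-4}$.

*The final correction.* Let $v_l$ be the change in $G$ when the $l$-th reserved core switches from its first items to its second items. By (f), $v_l$ is the same for all candidates, and the changes from different cores add.

With probability tending to one, at least $cq$ reserved cores have all their first items in the subcells. Condition on everything except the second items of these cores. Then $U$ is fixed, and by (g) their vectors $v_l$ satisfy the density hypothesis of Lemma 10. The hypotheses on $U$ hold because $\Delta/q$ is small and $q\ge ck/\log k$.

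Hence, with probability tending to one, some candidate has $|G|\le\epsilon$ after some of the switches. It contains at most $k$ items, and (2) bounds its risk by $C\epsilon\le(C/L)^{k/d}$. ∎

**Proof of Theorem 6.** By Theorem 1, the lower bound fails with probability at most $\delta/4$ if $c$ is small.

For the upper bound put $L=\lfloor np/2\rfloor\asymp n/k^{1/\alpha}$, and choose $c_0$ so that $L\ge L_0$. Since $1/\alpha\le3$, we have $n\le CLk^3$.

Suppose $L\ge k^5$. Then $L\ge cn^{5/8}$. By the Chernoff bound, every cell holds at least $L$ items except with probability $ke^{-L/4}$. Apply Lemma 8 and (2) with $\epsilon^d=(4/\delta)(C/L)^k$. If this $\epsilon$ exceeds $1$, the bound is trivial. The failure probability is at most $\delta/4+o(1)$.

Suppose $L<k^5$. Then $k\ge cn^{1/8}$. Apply Lemma 11, with the same $L$, to whichever of $k-1$ and $k$ is even. Giving up one item costs at most a factor $L^{1/d}\le k^{5/d}$, which is absorbed in $C^{k/d}$. In both cases the error terms are uniform in $k$. ∎

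We can now compare the taught and untaught risks.

**Proof of Theorem 4.** The lower bound on the risk follows from Theorem 1.

Apply Theorem 6 with $k=\lfloor\gamma n^\alpha\rfloor$, where $\gamma=\gamma(d)\le c_0$ is small enough that $Ck^{1/\alpha}/n\le1/e$. This gives $R(\hat\theta_{B_n(S)})\le e^{-cn^\alpha}$ with probability tending to one. By Proposition 5, $R(\hat\theta_S)\ge n^{-2}$ with probability tending to one. The super teaching ratio follows after decreasing $c$.

It remains to bound the size of the teaching set. By Theorem 1, the probability that at most $\gamma'n^\alpha$ items achieve risk $e^{-cn^\alpha}$ is at most
$$\exp\big(\{C\gamma'\log(e/\gamma')-cd\}\,n^\alpha\big),$$
which tends to zero for small $\gamma'$. Finally, $B_n(S)$ is irredundant. By (1) with $\epsilon=1$, the expected number of irredundant subsets of size $j$ is at most $2^{-j}$ for $j\ge Cn^\alpha$. With probability tending to one there are none this large. ∎

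## 5 Related Work

The first line of work is super teaching. Ma et al. [13] treat the midpoint classifier and the Gaussian mean with fixed $k$, and they ask for the optimal subset size. Lemma 8 builds on their second-moment calculation over overlapping subsets. Weighting solutions before taking the second moment is a device known from random satisfiability [1].

Barak-Pelleg, Berend and Kontorovich [3] and Barak-Pelleg and Berend [2] extend the result on means to more distributions and to growing $k$. The latter paper reaches error about $k!/n^k$ for $k=o(n^{1/3})$. For the midrange, its example closest to our learner, it obtains $n^{-2+\epsilon}$ from a symmetric pair. These results concern scalar parameters, and their superpolynomial rates rely on estimators built from sums over items. We know of no earlier superpolynomial teaching rate for the Bayes point, and no earlier limit for all version-space learners.

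The second line is exact or worst-case teaching. It includes the teaching dimension [7], the teaching of a cell in a hyperplane arrangement [11], and data selection for empirical risk minimizers [8]. These works seek few items that identify a concept or match the full data set, whereas we seek to outperform the full data set.

The third line is random geometry. The exponent $\alpha$ enters through Bárány's estimate for points in convex position [4]. The volume-growth step of Lemma 10 is due to Lueker [12], who used it for scalar subset sums.

## 6 Discussions and Conclusion

We determined how well the Bayes point can be taught from an iid sample, and the order of its optimal teaching set size. It is as teachable as a version-space learner can be, up to the constant in the exponent. The following example shows that this depends on which center of the version space the learner takes.

**Example 1 (Largest margin).** The homogeneous hard-margin SVM returns the center of the largest spherical cap inside $V(T)$. It is a version-space learner, and it coincides with the Bayes point when $d=1$. Its output is the direction of the shortest vector in the convex hull of $T$, so at most $d+1$ items of $T$ reproduce it. Theorem 1 with $k=d+1$ shows that no teacher takes it below order $n^{-(d+1)/d}$. Two learners that agree in one dimension thus have polynomial and stretched-exponential teaching rates in every higher dimension.

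Two questions remain open. First, our constants in the exponent do not match, and we do not know whether $n^{-\alpha}\log R(\hat\theta_{B_n(S)})$ converges. Second, our teacher searches exhaustively. Theorem 6 gives every fixed polynomial rate from polynomially many candidates, but we do not know whether an efficient teacher can reach a stretched-exponential rate.

## Supplemental Material

### Proof of Lemma 7

Suppose $K(\mathbf a)$ is bounded and its constraints define distinct facets $F_i$. Moving $a_i$ with velocity $v$ moves the facet at $w$ outward with speed $-v\cdot w/|a_i|$. Hence $M$ is continuously differentiable, with
$$\frac{\partial M}{\partial a_i}=-\frac1{|a_i|}\int_{F_i}ww^{\top}f(w)\,d\mathcal H^{d-1}(w). \tag{3}$$
This matrix is negative definite, because the hyperplane of $F_i$ misses the origin.

We also use a consequence of the inverse function theorem. Suppose a $C^1$ map on a ball of radius $s$ in $\mathbb R^d$ multiplies all distances by at least $\lambda>0$. Then its image in $\mathbb R^d$ contains the ball of radius $\lambda s$ about the image of the center.

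We first treat all $k$ above a sufficiently large constant.

*Directions.* Choose unit vectors $t_1,t_2,\ldots\in\mathbb R^d$ greedily, with $t_{j+1}$ farthest from $\{\pm t_1,\dots,\pm t_j\}$. Let $r$ be this farthest distance for $j=\lfloor k/2\rfloor$. Take the $u_i$ to be $\pm t_1,\dots,\pm t_j$, together with $t_{j+1}$ if $k$ is odd. These directions are $r$-separated, and every unit vector is within $r$ of one of the paired directions. Comparing areas gives $r\asymp k^{-1/(d-1)}$.

*Cells.* With $\kappa=1/100$, put
$$Q_i=\{(1+s)u_i+\xi:\ |s|\le\kappa r^2,\ \xi\perp u_i,\ |\xi|\le\kappa r\}.$$
The cells are disjoint and have probability of order $r^{d+1}\asymp k^{-1/\alpha}$. Each $\nu_i$ is within constant factors of the uniform law. For $a_i\in Q_i$ we have $|a_i|\le1+2\kappa r^2$ and
$$|(a_i-u_i)\cdot w|\le\kappa r|w-u_i|+\kappa r^2|w|. \tag{4}$$
Let $v$ be a unit vector with $|v-u_i|\le\rho$, where $r\le\rho\le3/4$. Then $a_i\cdot v\ge1-(\frac12+2\kappa)\rho^2$, so
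$$\text{constraint $i$ cuts the ray through $v$ at a radius at most }1+\rho^2. \tag{5}$$
Thus $\mathbb B(0,1-2\kappa r^2)\subset K(\mathbf a)\subset\mathbb B(0,1+r^2)$, which proves (a).

*Facets.* For $w\in F_i$ we have $|w-a_i|^2=|w|^2+|a_i|^2-2\le4r^2$. Hence $F_i\subset\mathbb B(u_i,3r)$.

Conversely, suppose $a_i\cdot w=1$ and $|w-u_i|\le r/4$. For $j\ne i$ put $\rho=|u_i-u_j|\ge r$. Then $(u_i-u_j)\cdot w\ge\rho^2/4$, and (4) gives
$$(a_i-a_j)\cdot w\ge\rho^2/4-8\kappa\rho^2>0.$$
So $w\in F_i$. The hyperplane of $F_i$ passes within $2\kappa r^2$ of $u_i$, and therefore $F_i$ contains a $(d-1)$-dimensional disc of radius $r/5$.

By (3) and (4), for $0<\gamma\le1$,
$$\text{moving $a_i$ within $u_i+\gamma(Q_i-u_i)$ changes $M$ by at most }C\gamma r^{d+1}. \tag{6}$$

*Blocks.* At least $ck$ directions lie within $1/(4d)$ of each standard basis vector $e_l$. Form $m\ge ck$ disjoint cores, each containing one such direction for every $l\in[d]$. Distribute the remaining indices evenly among the cores. This gives blocks of size at most $C$.

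*Property (c).* Fix everything except the $d$ radial parameters $\mathbf s=(s_1,\dots,s_d)$ of one core. By (3) and the facet bounds,
$$\partial M/\partial s_l=-\beta_l\tilde u_l,\qquad \beta_l\asymp r^{d-1},\qquad|\tilde u_l-e_l|\le1/(2d).$$
Averaging along a segment preserves this form, and the matrix with columns $\tilde u_l$ is within $1/2$ of the identity in operator norm. Consequently
$$|M(\mathbf s)-M(\mathbf s')|\asymp r^{d-1}|\mathbf s-\mathbf s'|.$$
The image of $[-\kappa r^2,\kappa r^2]^d$ thus contains a ball of radius $c_1r^{d+1}$ about the value at $\mathbf s=0$. Set $\tau=c_1r^{d+1}/5$. The conditional density of $\mathbf s$ is at least $cr^{-2d}$, and the Jacobian is at most $Cr^{d(d-1)}$. So $G$ has conditional density at least $c$ within distance $5$ of its value at $\mathbf s=0$.

Define $Q_i'=u_i+\gamma(Q_i-u_i)$. By (6), we can choose the constant $\gamma$ so that moving a whole block within these subcells changes $G$ by at most $1$. With probability at least $c$, all tangential parts $\xi$ of the core have length at most $\gamma\kappa r$. Therefore
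$$\text{drawing a core gives $G$ density at least $c$ within distance $4$ of its value at the core's reference points.} \tag{7}$$
With probability at least $c$, the other members of the block lie in their subcells. This proves (c).

*Property (b).* Integrating over the disc in $F_i$ gives $\int_{F_i}(v\cdot w)^2\ge cr^{d+1}$ for every unit vector $v$. By (3), all eigenvalues of $-\partial G/\partial a_i$ are at least $c$. Since $Q_i$ is convex, $a_i\mapsto G$ is injective, with absolute Jacobian at least $c$. The density of $G$ is therefore at most $Cr^{-(d+1)}\le Ck^3$.

*Property (d).* For even $k$ the reference polytope is symmetric, so $G=0$. For odd $k$ the extra constraint removes volume at most $Cr^{d+1}$ from a symmetric polytope inside $\mathbb B(0,1+r^2)$. Hence $|G|\le C\le m$.

*Bounded $k$.* Finitely many values of $k$ remain. For each, take a spherical polytope with exactly $k$ facets and diameter less than $\pi/2$. Rotate it so that its normalized centroid is $\theta^*$. In flat coordinates it is a bounded polytope $K(u_1,\dots,u_k)$ with $M=0$.

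Take small balls about the $u_i$ as cells, and singletons as blocks. By continuity, (3) is bounded and uniformly negative definite over all configurations. Each map $a_i\mapsto M$ is then uniformly bi-Lipschitz, and (a)–(d) hold for a small constant $\tau$. ∎

### Proof of Lemma 9

We use the construction above.

*Property (e).* Negating all items and exchanging antipodal cells preserves $\bigotimes_i\nu_i$ and negates $G$. Thus $\mathbf EG=0$. By (6), changing one coordinate changes $G$ by at most $C$. The Efron–Stein inequality [5] gives $\mathbf E|G|^2\le Ck$.

*Property (g).* This follows from (7) and the choice of the subcells.

*Property (f).* Let $K_{-i}$ be the polytope of a configuration with constraint $i$ deleted. Every unit vector is within $4r$ of a direction other than $u_i$. By (5), $K_{-i}\subset\mathbb B(0,1+16r^2)$. As in the facet estimate, any $w\in K_{-i}$ with $a_l\cdot w\ge1$ lies within $C_1r$ of $u_l$.

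Call distinct indices neighbors if their directions are within $2C_1r$. By separation, degrees are bounded. If $j\neq i$ is not a neighbor of $i$, no point of $K_{-i}$ satisfies both $a_i\cdot w\ge1$ and $a_j\cdot w=1$. Now consider
$$\Gamma_i=\{w:\ a_i\cdot w>1,\ a_j\cdot w\le1\text{ for all neighbors $j$ of }i\}.$$
If a point of $\Gamma_i$ violated the constraint of a non-neighbor $j\ne i$, the segment joining it to $F_i$ would contain a point of the kind just excluded. Hence $\Gamma_i$ satisfies all those constraints, whatever their values in their cells.

So adding constraint $i$ removes exactly $\Gamma_i$ whenever the neighbors of $i$ are present. This proves (f).

*Property (h).* Let $Y_jr$ be the distance from $u_j$ to the nearest direction that is not a hole, or $2$ if there is none. Holes have $Y_j\ge1$, and other indices have $Y_j=0$. Put $Y=\sum_jY_j^2$.

For an integer $1\le l\le2/r$, the event $Y_j\ge l$ says that all cells at distance less than $lr$ from $u_j$ are holes. There are between $cl$ and $Cl^{d-1}$ such cells, and each has expected count at least $2L$. The Chernoff bound for their total count gives
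$$\mathbf P[Y_j\ge l]\le e^{-cLl}.$$

Multinomial counts are negatively associated [10], meaning that decreasing functions of disjoint sets of counts have nonpositive covariance. For fixed $l$, each event $Y_j\ge l$ shares cells with at most $Cl^{d-1}$ others. Thus $H_l=\#\{j:Y_j\ge l\}$ satisfies
$$\mathbf EH_l\le ke^{-cLl},\qquad\operatorname{Var}H_l\le Cl^{d-1}ke^{-cLl}.$$
We have $Y\le\sum_l4lH_l$. For large $L$, this sum has mean at most $k/L$ and standard deviation at most $C\sqrt k$. By Chebyshev's inequality, $Y\le\Delta$ with probability $1-O(k^{-1/3})$.

On this event there are at most $\Delta$ holes. For large $L$ and $k$, every cap of radius $1/2$ then contains a direction that is not a hole. By (5), the polytope stays bounded when the holes are deleted.

A ray from the origin that meets the added region leaves $K(\mathbf a)$ through the facet of some hole $j$. Its direction is within $4r$ of $u_j$. By (5), it leaves the enlarged polytope at a radius at most $1+(Y_j+4)^2r^2$. The added volume is therefore at most $Cr^{d+1}Y$, and $G$ changes by at most $C\Delta$. ∎

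### Proof of Lemma 10

Constants in this proof may depend on $\beta$. For large $q$, some ball $\mathbb B(b,1/2)$ with $|b|\le\eta q$ contains a part of $U$ of volume at least $e^{-2\eta q}$. Split the vectors into three groups of at least $\lfloor q/3\rfloor$ each, and reveal them one at a time.

*Translation.* While $|b|>1/2$, add the next vector to $b$ if it lies within $1/8$ of $-b/(4|b|)$. Each trial succeeds with conditional probability at least $c$, and a success reduces $|b|$ by at least $1/8$. At most $8\eta q$ successes are needed. For small $\eta$, the first group supplies them except with probability $e^{-cq}$. We obtain a translate $U_0\subset\mathbb B(0,1)$ of the chosen part of $U$.

*Growth.* For each vector $v$ of the second group, put
$$U_{j+1}=U_j\cup\big((U_j+v)\cap\mathbb B(0,1)\big).$$
Each point of $\mathbb B(0,1)\setminus U_j$ is added with probability at least $\beta\operatorname{vol}(U_j)$. While $U_j$ fills at most half of the ball, the gain in volume therefore has mean at least $c\operatorname{vol}(U_j)$. The gain never exceeds $\operatorname{vol}(U_j)$, so with conditional probability at least $c$ the volume grows by a factor of at least $1+c$.

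At most $C(\eta q+1)$ such steps are needed to fill half of the ball. For small $\eta$ and large $q$, the second group supplies them except with probability $e^{-cq}$. Call the resulting set $U'$. Each of its points is a point of $U$ plus a subset sum of the first two groups.

*Hitting the origin.* Each vector of the third group lies in $-U'$ with probability at least $\beta\operatorname{vol}(\mathbb B(0,1))/2$, independently of the others. Except with probability $e^{-cq}$, one of them does. Adding it completes the required subset. ∎
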